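\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Sigmab}{\boldsymbol{\Sigma}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\PN}{\mathcal{PN}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Projected Normal Distribution:\\ At Most Two Isolated Modes in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

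\begin{abstract}
Dividing a Gaussian vector $\x\in\mathbb{R}^n$ by its length gives the projected
normal distribution, which can have more than one mode. We determine how many it
can have. For every $n\ge2$, every mean and every positive definite covariance,
there is one mode, two modes, or a single connected ridge of global maxima. The
ridge can occur only if the largest eigenvalue of the covariance is repeated. A
minimization in one variable decides which case holds. The same classification
applies to the divisive normalization models $\x/\sqrt{\x^T\B\x+c}$ with $\B$
positive definite and $c>0$. For $c=0$ it applies to the density with respect to
the cone measure of the ellipsoid, while the density with respect to surface area
can have $2n$ modes. We also project Student $t$ vectors onto the sphere, and show
that the classification holds for all locations and scatter matrices if and only if
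there is at least one degree of freedom. As special cases, we obtain necessary and
sufficient conditions for the unimodality of the elliptically symmetric angular
Gaussian and projected Cauchy distributions.
\end{abstract}

\section{Introduction}

The direction $\y=\x/\|\x\|$ of a Gaussian vector $\x\sim\mathcal{N}(\mub,\Sigmab)$
follows the projected normal distribution $\PN(\mub,\Sigmab)$ on the sphere
$\mathcal{S}^{n-1}$. Much of its appeal in directional statistics comes from its
flexible shape. In particular, the density can be skewed and can have two modes
\citep{wang,hernandez}.

The distribution is also a simple model of a noisy neural population under divisive
normalization \citep{carandini}. With this application in mind, \citet{herrera}
introduced the variables $\y=\x/\sqrt{\x^T\B\x+c}$, where $\B$ is symmetric positive
definite and $c\ge0$. They approximated the mean and covariance of these variables
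and fitted them by moment matching. Whether a mean and a covariance summarize the
responses well depends on the shape of the density. The input has a single mode, so
any further mode is produced by the normalization. How many modes can normalization
produce, and does the number grow with the size of the population?

The results that we know of concern symmetric subfamilies. \citet{paine} introduced
the elliptically symmetric angular Gaussian (ESAG) distribution, in which
$\Sigmab\mub=\mub$ and $\det\Sigmab=1$. They gave an eigenvalue threshold for the
mean direction to be a maximum, and conjectured that the density is then unimodal.
\citet{tsagris} projected Cauchy vectors with $\Sigmab\mub=\mub$. On the circle they
reported a bound of two modes, and unimodality in that case was studied further by
\citet{alzeley}. On $\mathcal{S}^2$, \citet[Section 3.3]{tsagris} noted that they had
no expression for the onset of bimodality. We have not found a bound on the number
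of modes for general $\mub$, $\Sigmab$ and $n$.

Here, we prove that the projected normal distribution has at most two isolated modes
in every dimension, and we give an exact criterion for unimodality. We then treat
the three generalizations of \citet{herrera}. The bound holds whenever $c>0$. On the
surface of an ellipsoid it depends on the reference measure. Finally, we show that
the bound on the sphere extends to Student $t$ inputs exactly when their tails are
no heavier than Cauchy tails.

The strategy comes from the study of quadratic functions on a sphere. Their critical
points are given by a scalar secular equation \citep{forsythe}, and at most one of
their local extrema of a given type is not global \citep{martinez}. The same is known
for quadratics penalized by a power of the norm \citep{hsia}, and our argument for
$c>0$ is an adaptation of these ideas. The projected normal log-density is not
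quadratic, and its secular equation involves a ratio of special functions. The main
new step is to show that this ratio defines a convex function on $\mathbb{R}^n$, and
that this convexity controls the number of solutions.

\section{Modes of the projected normal distribution $\PN(\mub,\Sigmab)$}

\subsubsection*{Notation}

Throughout, $n\ge2$ and $\Sigmab$ is positive definite, with eigenvalues
$\sigma_1^2\ge\dots\ge\sigma_n^2$ and orthonormal eigenvectors $\e_1,\dots,\e_n$.
Coordinates refer to this basis. The matrix $\Pb=\Sigmab^{-1}$ has eigenvalues
$p_i=1/\sigma_i^2$, so that $p_1\le\dots\le p_n$. For a scalar $\lambda$ we write
$\D=\Pb-\lambda\I$, and $\D^+$ for its pseudoinverse.

A \emph{mode} is a local maximum of the density, not necessarily strict. A density
is \emph{unimodal} if it has exactly one mode. The \emph{index} of a critical point
is the number of positive eigenvalues of the Hessian of the log-density. Every mode
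has index zero, and every nondegenerate critical point of index zero is a mode.

\subsection{The density and an associated convex function}

Let $\h=\Pb\mub$. For a point $\x\neq\mathbf{0}$, define
\[
  u=\h^T\x,\qquad v=\x^T\Pb\x,\qquad \alpha=u/\sqrt{v}.
\]
By the Cauchy--Schwarz inequality, $|\alpha|\le m$, where $m=(\h^T\Sigmab\h)^{1/2}$.
Integrating the Gaussian density along a ray \citep{pukkila} shows that, up to an
additive constant, the log-density at the direction $\x/\|\x\|$ is
\begin{equation}\label{eq:ell}
  \ell(\x)=\frac n2\log\frac{\|\x\|^2}{v}+\log M(\alpha),
\end{equation}
where $M(\alpha)=\int_0^\infty r^{n-1}e^{\alpha r-r^2/2}\,dr$. Define the following
functions of $\alpha$:
\[
  L=nM+\alpha M',\qquad \rho=\frac{M'}{L},\qquad
  a=\rho-\alpha\rho',\qquad b=\rho+\alpha\rho'.
\]
The next lemma contains everything that we need to know about $M$ in order to count
modes. It is proved in Appendix~\ref{app:gauss}.

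\begin{lemma}\label{lem:rho}
For $|\alpha|\le m$, the functions $M'$, $L$, $a$, $b$ and
$a+(m^2-\alpha^2)\rho''$ are positive.
\end{lemma}

Now define
\[
  g(\x)=\sqrt v\,\rho(\alpha),\qquad g(\mathbf{0})=0 .
\]
This function is positive away from the origin and positively homogeneous of degree
one. Its gradient is
\begin{equation}\label{eq:gradg}
  \nabla g=\frac{a}{\sqrt v}\,\Pb\x+\rho'\,\h .
\end{equation}
To compute its Hessian, use the coordinates $\z=\Pb^{1/2}\x$, put
$\mathbf{k}=\Pb^{-1/2}\h$, and let $\Pib$ be the orthogonal projection onto
$\z^\perp$. The Hessian in these coordinates is
\[
  \left(a\,\Pib+\rho''\,\Pib\mathbf{k}\mathbf{k}^T\Pib\right)/\|\z\| .
\]
Since $\|\Pib\mathbf{k}\|^2=m^2-\alpha^2$, Lemma~\ref{lem:rho} shows that this matrix
is positive semidefinite. Thus $g$ is convex.

\subsection{Number of modes of $\PN(\mub,\Sigmab)$}\label{sec:count}

We call $\lambda$ a \emph{pole} if $\lambda=p_i$ for some $i$ with $h_i\ne0$. For
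every other $\lambda\ge0$, let
\[
  \x(\lambda)=\D^+\h=\sum_{i:\,h_i\ne0}\frac{h_i}{p_i-\lambda}\,\e_i,
  \qquad G(\lambda)=g(\x(\lambda)).
\]
The function $G$ tends to infinity at each pole, and we set $G=\infty$ there. The
number of modes is determined by
\begin{equation}\label{eq:Delta}
  \Delta=\min_{p_1\le\lambda\le p_2}G(\lambda).
\end{equation}

\begin{theorem}\label{thm:main}
The modes of $\PN(\mub,\Sigmab)$ are as follows.
\begin{enumerate}
\item If $\Delta\ge1$, there is exactly one mode.
\item If $\Delta<1$ and $p_1<p_2$, there are exactly two modes.
\item If $\Delta<1$ and $p_1$ has multiplicity $d\ge2$, the modes form a sphere of
dimension $d-1$, and all of them are global maxima.
\end{enumerate}
Moreover, there are at most two nondegenerate critical points of each index.
\end{theorem}

The proof also locates the modes. When $h_1\ne0$, the global maximum is the direction
of $\x(\lambda)$ at the unique root of $G=1$ in $(0,p_1)$. The second mode, if there
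is one, is lower and is given by the smallest root in $(p_1,p_2)$.

We first describe the graph of $G$. We then find all critical points of the density
and compute their indices.

\subsubsection{Shape of the function $G$}

The poles divide $(0,\infty)$ into open intervals. We call the one adjacent to zero
the \emph{first interval}.

\begin{lemma}\label{lem:G}
We have $G(0)<1$. If $\h\ne\mathbf{0}$, then on each interval $G'$ has at most one
zero, and it changes from negative to positive there. If $\h\ne\mathbf{0}$ is replaced
by $t\h$ with $t>1$, then $G$ strictly increases at every point of these intervals.
\end{lemma}

\begin{proof}
Since $\alpha\rho=1-nM/L<1$, we have $G(0)=m\rho(m)<1$.

Whenever $\D\x=\h$ with $\x\ne\mathbf{0}$ and $\lambda>0$, Equation~\eqref{eq:gradg}
becomes
\begin{equation}\label{eq:taubeta}
  \nabla g=\tau\x+\beta\h,\qquad
  \tau=\frac{a\lambda}{\sqrt v}>0,\qquad \beta=\frac{a}{\sqrt v}+\rho'.
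\end{equation}
The derivatives of $\x=\x(\lambda)$ are $\x'=\D^+\x$ and $\x''=2\D^+\x'$. Put
$\q=\D^+\nabla g=\tau\x'+\beta\x$. This vector is nonzero, because $\D\q=\nabla g$ and
$\x^T\nabla g=g>0$. The chain rule and the convexity of $g$ give
\begin{equation}\label{eq:Gprime}
  G'=\q^T\x,\qquad
  G''\ge 2\,\q^T\x'=\frac2\tau\left(\|\q\|^2-\beta G'\right).
\end{equation}
Hence $G''>0$ at every zero of $G'$, which proves the second statement.

Replacing $\h$ by $t\h$ multiplies the values of $\sqrt v$ and $\alpha$ at
$\x(\lambda)$ by $t$. So $G$ becomes $t\sqrt v\,\rho(t\alpha)$, whose derivative in
$t$ is $\sqrt v\,b(t\alpha)>0$.
\end{proof}

We will use the following consequence, which is vacuous if $\h=\mathbf{0}$:
\begin{equation}\label{eq:first}
  \text{on the first interval, } G(\lambda)\ge1 \text{ implies } G'(\lambda)>0 .
\end{equation}

\subsubsection{Critical points}

We represent each direction by the unique point $\x$ on its ray with $g(\x)=1$.

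\begin{lemma}\label{lem:crit}
Each critical point satisfies $\D\x=\h$ for a value $\lambda>0$ determined by that
point. The critical set consists of
\begin{enumerate}
\item[(a)] the point $\x(\lambda)$, for each $\lambda>0$ with $G(\lambda)=1$;
\item[(b)] one sphere $\{\x(\lambda)+\z:\z\in\ker\D,\ \|\z\|=r_\lambda\}$ with
$r_\lambda>0$, for each eigenvalue $\lambda$ of $\Pb$ with $G(\lambda)<1$.
\end{enumerate}
The density is constant on each of these spheres.
\end{lemma}

\begin{proof}
Differentiating Equation~\eqref{eq:ell} gives
\begin{equation}\label{eq:gradell}
  \nabla\ell=-\frac{L}{Mv}\left(\Pb\x-\Lambda(\x)\,\x-g(\x)\,\h\right),\qquad
  \Lambda(\x)=\frac{nMv}{L\|\x\|^2}>0 .
\end{equation}
So a critical point satisfies $\D\x=\h$ with $\lambda=\Lambda(\x)$. Conversely, if
$g(\x)=1$ and $\D\x=\h$, then $\nabla\ell$ is parallel to $\x$. It is also orthogonal
to $\x$, because $\ell$ is constant on rays, and therefore it vanishes.

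The equation $\D\x=\h$ has no solution at a pole. Elsewhere its solutions are
$\x(\lambda)+\z$ with $\z\in\ker\D$. Adding $\z$ leaves $u$ unchanged, adds $\|\z\|^2$
to $\|\x\|^2$, and adds $\lambda\|\z\|^2$ to $v$. At fixed $u$, the derivative of $g$
with respect to $\sqrt v$ is $a>0$. Hence $g$ increases strictly from $G(\lambda)$ to
infinity as $\|\z\|$ grows, and the description follows.
\end{proof}

By Lemma~\ref{lem:G}, there are finitely many points of type (a). Each of them is
therefore an isolated critical point.

\subsubsection{Index of a critical point}

\begin{lemma}\label{lem:index}
Let $j$ be the number of indices $i$ with $p_i<\lambda$. A critical point of type (a)
has index $j$ if $G'(\lambda)>0$ and index $j-1$ if $G'(\lambda)\le0$. It is
nondegenerate if $\D$ is invertible and $G'(\lambda)\ne0$. A critical point of type
(b) has index $j$.
\end{lemma}

\begin{proof}
Differentiate Equation~\eqref{eq:gradell} at a critical point and use
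Equation~\eqref{eq:taubeta}. On $\x^\perp$, the quadratic form $-\nabla^2\ell$ is a
positive multiple of $\D-\beta\h\h^T$.

We remove the rank-one term by a change of basis. Homogeneity gives
$1=\x^T\nabla g=\tau\|\x\|^2+\beta u$. We can therefore define
\[
  \theta=\sqrt{1-\beta u}=\sqrt\tau\,\|\x\|,\qquad
  \E=\I-\frac{\beta}{1+\theta}\,\x\h^T,\qquad
  \w=\x+\frac{\beta\|\x\|^2}{\theta(1+\theta)}\,\h .
\]
Using $\D\x=\h$ and $\beta u=1-\theta^2$, one finds
\[
  \det\E=\theta>0,\qquad \E^T\D\E=\D-\beta\h\h^T,\qquad \E^T\w=\x .
\]
Thus $\E$ maps $\x^\perp$ onto $\w^\perp$, and the negative Hessian is congruent to
the restriction of $\D$ to $\w^\perp$. The bordered matrix
\[
  \K=\begin{pmatrix}\D&\w\\ \w^T&0\end{pmatrix}
\]
has the same nullity as this restriction and one more negative eigenvalue.

For a point of type (a), $\w$ is in the range of $\D$, so $\K$ is congruent to the
direct sum of $\D$ and the scalar $-\w^T\D^+\w$. Expanding $\w$ and using
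Equation~\eqref{eq:Gprime} gives
\[
  \w^T\D^+\w=\x^T\D^+\x+\frac{\beta}{\tau}\|\x\|^2=\frac{G'(\lambda)}{\tau}.
\]
This proves the statements about type (a).

For a point of type (b), $\w$ has a nonzero component $\z$ in $\ker\D$. Then $\K$ is
congruent to the direct sum of the restriction of $\D$ to its range and a block
$\left(\begin{smallmatrix}\mathbf{0}&\z\\ \z^T&*\end{smallmatrix}\right)$. This block
has exactly one negative eigenvalue, so $\K$ has $j+1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By Lemma~\ref{lem:index}, a mode is a critical point of one of two kinds. We call a
critical point \emph{principal} if $\lambda\le p_1$. We call it \emph{secondary} if it
is of type (a) with $p_1<\lambda\le p_2$ and $G'(\lambda)\le0$.

If $G(p_1)\ge1$, then by \eqref{eq:first} there is exactly one root of $G=1$ in
$(0,p_1]$, and it gives the only principal point. If $G(p_1)<1$, there is no such
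root, and the principal points form the sphere of type (b) at $\lambda=p_1$. This
sphere is a pair of points when $p_1<p_2$.

By Lemma~\ref{lem:G}, there is at most one secondary point. By \eqref{eq:first}, it
can exist only if $p_1<p_2$ and $p_1$ is a pole. It then satisfies
$h_1x_1=h_1^2/(p_1-\lambda)<0$. Changing the sign of $x_1$ preserves $\|\x\|$ and $v$
and increases $u$, so it increases the density. A secondary point is therefore not a
global maximum. The density attains its maximum and is constant on the principal
points, so the principal points are exactly the global maxima.

Suppose that $p_1=p_2$ or that $p_1$ is not a pole. Then there is no secondary point.
Also, $\Delta<1$ is equivalent to $G(p_1)<1$, trivially in the first case and by
\eqref{eq:first} in the second. The classification follows in these cases.

It remains to consider $p_1<p_2$ with $h_1\ne0$, where there is one principal point.
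If $\Delta>1$, there is no secondary point. If $\Delta<1$, then $G$ falls from
infinity to a value below one. By Lemma~\ref{lem:G}, it has a root in $(p_1,p_2)$ with
$G'<0$. This critical point is nondegenerate and has index zero, so it is a second
mode.

Now let $\Delta=1$, and suppose that a secondary point is a mode. It is an isolated
critical point, so it is a strict local maximum. Choose a small closed neighborhood of
it on which $h_1x_1<0$ and on whose boundary the density is strictly lower. Replace
$\mub$ by $t\mub$, with $t$ slightly larger than one. By continuity, the new density
still has a mode inside this neighborhood. However, Lemma~\ref{lem:G} now gives
$\Delta>1$, so the only mode is the principal point, at which $h_1x_1>0$. This
contradiction completes the classification.

For the last statement, nondegenerate critical points keep their index under small
changes of the parameters. We may thus assume that the $p_i$ are distinct and are all
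poles. Set $p_0=0$ and $p_{n+1}=p_{n+2}=\infty$. A critical point of index $k$ comes
from a root in $(p_k,p_{k+1})$ with $G'>0$ or from a root in $(p_{k+1},p_{k+2})$ with
$G'\le0$. Lemma~\ref{lem:G} allows at most one of each. \qed

\section{Explicit criteria for the unimodality of $\PN(\mub,\Sigmab)$}

\subsection{A criterion without special functions}

Outside a narrow range of parameters, the number of modes can be read from a rational
function. With $s=1/\lambda$, define
\begin{equation}\label{eq:A}
  A(s)=\lambda\|\x(\lambda)\|^2=\sum_{i:\,\mu_i\ne0}\frac{s\,\mu_i^2}{(s-\sigma_i^2)^2},
  \qquad A_*=\min_{\sigma_2^2\le s\le\sigma_1^2}A(s).
\end{equation}

\begin{corollary}\label{cor:A}
The distribution $\PN(\mub,\Sigmab)$ is unimodal if $A_*\ge n+1$. It is not unimodal
if $A_*\le n$.
\end{corollary}

\begin{proof}
If $\mub=\mathbf{0}$, then $A_*=\Delta=0$. Otherwise, take $\lambda>0$ that is not a
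pole, and put $R=1/\rho(\alpha)$ at $\x(\lambda)$. Then $\sqrt v=GR$ and
$0<A=v-u=GR(GR-\alpha)$. So $G<1$ if and only if $A<R(R-\alpha)$.
Appendix~\ref{app:gauss} shows that $n<R(R-\alpha)<n+1$.
\end{proof}

Since $A_*$ is quadratic in $\mub$, this locates the transition along any ray of means
to within a factor $\sqrt{1+1/n}$. For example, let $\sigma_1>\sigma_2$ and let $\mub$
be parallel to $\e_1$, so that the strongest input noise lies along the mean. Then
$\sqrt{A_*}=\sigma_2\|\mub\|/(\sigma_1^2-\sigma_2^2)$. There are two modes when this
ratio is at most $\sqrt n$, and one when it is at least $\sqrt{n+1}$.

\subsection{Exact criterion under elliptical symmetry}

For the ESAG distribution, the minimum in Equation~\eqref{eq:Delta} can be evaluated.
This gives the unimodality conjectured by \citet{paine}.

\begin{corollary}\label{cor:esag}
Suppose that $\mub\ne\mathbf{0}$, $\Sigmab\mub=\mub$ and $\det\Sigmab=1$. The density is
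unimodal if and only if
\begin{equation}\label{eq:esag}
  \sigma_1^2\le1+\frac{m\,M'(m)}{n\,M(m)} .
\end{equation}
In that case the mode is $\mub/\|\mub\|$. Otherwise $\mub/\|\mub\|$ is not a mode.
\end{corollary}

\begin{proof}
The only pole is $\lambda=1$. For $\lambda<1$ we have $\x(\lambda)=\h/(1-\lambda)$ and
$G(\lambda)=m\rho(m)/(1-\lambda)$. If $\Sigmab=\I$, then $\Delta=\infty$ and
\eqref{eq:esag} holds. Otherwise $p_1<1$ and $p_2\le1$, so $\Delta=G(p_1)$. The
condition $\Delta\ge1$ then reads $p_1\ge1-m\rho(m)=nM(m)/L(m)$, which is
\eqref{eq:esag}. All modes are principal. They are parallel to $\h$ when $\Delta\ge1$,
and have a nonzero component orthogonal to $\h$ when $\Delta<1$.
\end{proof}

\section{Modes of the generalizations of the projected normal}

In this section, we consider the three denominators of \citet{herrera}, using their
names for the distributions. We then return to the sphere and change the distribution
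of the input.

\subsection{Additive constant: Modes inside the unit sphere}

Let $c>0$. The variable $\y=\x/\sqrt{\|\x\|^2+c}$ has the distribution
$\PN_c(\mub,\Sigmab,c)$ on the open unit ball.

\begin{theorem}\label{thm:ball}
Theorem~\ref{thm:main} holds for the Lebesgue density of $\PN_c(\mub,\Sigmab,c)$, with
$\Delta$ replaced by
\[
  \Delta_c=\frac1{n+2}\,\min_{\sigma_2^2\le s\le\sigma_1^2}\left(\frac cs+A(s)\right).
\]
In particular, the density is unimodal for every $\mub$ if and only if
$c\ge(n+2)\sigma_1^2$.
\end{theorem}

\begin{proof}
The map from $\x$ to $\y$ is a diffeomorphism, and its inverse has Jacobian determinant
$(\|\x\|^2+c)^{(n+2)/2}/c$. Up to a constant, the log-density of $\y$ in the coordinate
$\x$ is therefore
\[
  \ell_c(\x)=\frac{n+2}2\log(\|\x\|^2+c)+u-\frac v2 .
\]
It tends to $-\infty$ as $\|\x\|\to\infty$, so it attains its maximum. Put
$\lambda=(n+2)/(\|\x\|^2+c)$ and $\varepsilon=(\|\x\|^2+c)/(2\lambda)$. Then
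\[
  \nabla\ell_c=\h-\D\x,\qquad -\nabla^2\ell_c=\D+\x\x^T/\varepsilon .
\]
We verify Lemmas~\ref{lem:G}--\ref{lem:index} with $G$ replaced by
\[
  G_c(\lambda)=\frac{\lambda\left(c+\|\x(\lambda)\|^2\right)}{n+2}.
\]

First, $G_c(0)=0$, and $G_c$ strictly increases when $\h\ne\mathbf{0}$ is scaled up. The
functions $\lambda$ and $\lambda/(p_i-\lambda)^2$ are strictly convex in $\log\lambda$,
the second on each side of $p_i$. This gives Lemma~\ref{lem:G}. It also gives
\eqref{eq:first}, including when $\h=\mathbf{0}$.

Second, the critical points are the points $\x(\lambda)+\z$ with $\z\in\ker\D$ and
$G_c(\lambda)+\lambda\|\z\|^2/(n+2)=1$. This gives Lemma~\ref{lem:crit}.

Third, the matrix
$\left(\begin{smallmatrix}\D&\x\\ \x^T&-\varepsilon\end{smallmatrix}\right)$ has the
same nullity as $-\nabla^2\ell_c$ and one more negative eigenvalue. At $\x=\x(\lambda)$,
\[
  \varepsilon+\x^T\D^+\x=\frac{n+2}{2\lambda}\,G_c'(\lambda).
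\]
So the last two paragraphs of the proof of Lemma~\ref{lem:index} apply with this matrix
in place of $\K$.

The argument of Section~\ref{sec:proof} now applies without change. The final statement
follows because $\Delta_c$ is smallest at $\mub=\mathbf{0}$.
\end{proof}

The threshold here is $n+2$, whereas on the sphere it lies between $n$ and $n+1$. Thus,
if $\sigma_1>\sigma_2$ and $n+1\le A_*<n+2$, the projected normal is unimodal, but
$\PN_c$ is bimodal for all sufficiently small $c>0$.

\subsection{Quadratic form: Modes on the surface of an ellipsoid}\label{sec:surface}

The variable $\y=\x/\sqrt{\x^T\B\x}$ has the distribution $\PN_B(\mub,\Sigmab,\B)$ on
the ellipsoid $\y^T\B\y=1$. The tangent plane at $\y$ is at distance $1/\|\B\y\|$ from
the origin. Writing $\x=r\y$, the volume element is thus $r^{n-1}dr\,dS/\|\B\y\|$, where
$dS$ is surface area. If $\varphi$ is the density of $\x$, the density of $\y$ with
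respect to $dS$ is
\begin{equation}\label{eq:area}
  f(\y)=\frac1{\|\B\y\|}\int_0^\infty r^{n-1}\varphi(r\y)\,dr .
\end{equation}

A second natural reference measure is the cone measure $dS/\|\B\y\|$. It is proportional
to the volume of the cone that joins a subset of the ellipsoid to the origin. The map
$\y\mapsto\B^{1/2}\y$ therefore sends it to a multiple of the uniform measure on the
sphere. Hence Theorem~\ref{thm:main} describes the density with respect to cone measure,
using the parameters $\B^{1/2}\mub$ and $\B^{1/2}\Sigmab\B^{1/2}$.

With respect to surface area, the number of modes can grow with the dimension, even when
the input is white noise.

\begin{proposition}
Let $\mub=\mathbf{0}$ and $\Sigmab=\sigma^2\I$, and let $\B$ have eigenvalues
$0<\kappa_1<\dots<\kappa_n$. The density in Equation~\eqref{eq:area} has exactly
\[
  2+2\,\#\{i<n:\ \kappa_{i+1}>n\kappa_i\}
\]
modes. In particular, it can have $2n$ modes.
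\end{proposition}

\begin{proof}
In the eigenbasis of $\B$, the numbers $t_i=\kappa_iy_i^2$ range over the probability
simplex. Up to a constant,
\[
  -2\log f=n\log\sum_i t_i/\kappa_i+\log\sum_i t_i\kappa_i .
\]
The modes of $f$ correspond to the local minima of this function. It is strictly concave
along every segment parallel to an edge of the simplex, so only vertices can be local
minima. At vertex $i$, its derivative toward vertex $j$ is
$(\kappa_j-\kappa_i)(\kappa_j-n\kappa_i)/(\kappa_i\kappa_j)$. By strict concavity along
edges, the vertex is a local minimum exactly when all these derivatives are positive.
This means that $i=n$ or $\kappa_{i+1}>n\kappa_i$. Each vertex corresponds to two points
of the ellipsoid.
\end{proof}

\subsection{Quadratic form and additive constant: Modes inside an ellipsoid}

For $c>0$, the variable $\y=\x/\sqrt{\x^T\B\x+c}$ has the distribution
$\PN_{Bc}(\mub,\Sigmab,\B,c)$. As observed by \citet{herrera},
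\[
  \B^{1/2}\y\sim\PN_c(\B^{1/2}\mub,\ \B^{1/2}\Sigmab\B^{1/2},\ c).
\]
A linear map has constant Jacobian, so it carries modes to modes.
Theorem~\ref{thm:ball} therefore applies with these parameters, and a sphere of modes
becomes an ellipsoid. In particular, $\PN_{Bc}$ has at most two isolated modes for every
positive definite $\B$.

\subsection{Heavy-tailed inputs: Modes of the projected Student distribution}

Finally, let $\y=\x/\|\x\|$, where $\x$ has a Student $t$ distribution with $\nu>0$
degrees of freedom. The density of $\x$ is proportional to
$\left(\nu+(\x-\mub)^T\Pb(\x-\mub)\right)^{-(n+\nu)/2}$. Integration along a ray gives
Equation~\eqref{eq:ell} again, now with
\begin{equation}\label{eq:student}
  \h=\frac{\Pb\mub}{\sqrt{\nu+\mub^T\Pb\mub}},\qquad
  M(\alpha)=\int_0^\infty\frac{r^{n-1}\,dr}{(1-2\alpha r+r^2)^{(n+\nu)/2}} .
\end{equation}
Note that $m<1$ in this case.

\begin{theorem}\label{thm:student}
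If $\nu\ge1$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:esag} hold for the
projected Student distribution, with $\h$ and $M$ given by Equation~\eqref{eq:student}.
If $0<\nu<1$, then in every dimension $n\ge2$ there are $\mub$ and $\Sigmab$ for which
the density has at least three isolated modes.
\end{theorem}

\begin{proof}
Appendix~\ref{app:student} proves Lemma~\ref{lem:rho} for $\nu\ge1$. The proofs of
Theorem~\ref{thm:main} and Corollary~\ref{cor:esag} use only this lemma,
Equation~\eqref{eq:ell}, and two properties of $\h$. These are that $\h$ is a positive
multiple of $\Pb\mub$ depending smoothly on the parameters, and that scaling up $\mub$
scales up $\h$. Both hold here. Appendix~\ref{app:three} gives the examples for $\nu<1$.
\end{proof}

The boundary case $\nu=1$ is the projected Cauchy distribution. For $n=3$ and $\nu=1$,
\[
  M(\cos\phi)=\frac{\pi-\phi+\sin\phi\cos\phi}{2\sin^3\phi},\qquad 0<\phi<\pi .
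\]
Under the assumptions of Corollary~\ref{cor:esag}, $m=\cos\phi$ with
$\cot\phi=\|\mub\|$. Writing $\gamma=\|\mub\|$, we find that the spherical elliptically
symmetric projected Cauchy distribution of \citet{tsagris} is unimodal if and only if
\[
  \sigma_1^2\le1+\gamma^2+
  \frac{2\gamma}{3\left[\gamma+(1+\gamma^2)\left(\frac\pi2+\arctan\gamma\right)\right]} .
\]

\section{Discussion}

The number of parameters of the projected normal distribution grows quadratically with
the dimension, but the number of isolated modes never exceeds two. A single projected
normal therefore cannot have a peak at each of three separated clusters of directions.
Whether a fitted model is bimodal can be checked by minimizing one function of one
variable, and by Lemma~\ref{lem:G} that minimization has no spurious local minima.

For divisive normalization with Gaussian inputs, one shared denominator and $c>0$, the
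responses obey the same bound, whatever the population size and the matrix $\B$. The
constant $c$ guarantees unimodal responses for all mean inputs exactly when it is at
least $n+2$ times the largest eigenvalue of $\B\Sigmab$. These criteria can be applied
directly to parameters obtained by moment matching. They concern the existence of a
second mode, which may carry very little probability.

Some questions remain. For the surface area density on an ellipsoid, we have shown that
$2n$ modes can occur, but we have not determined the largest possible number. We have
also not treated the marginal distributions of subsets of neurons, or models in which
each neuron has its own denominator.

\appendix

\section{Proof of Lemma~\ref{lem:rho} for Gaussian inputs}\label{app:gauss}

Let $N=n+1$ and $I_k(\alpha)=\int_0^\infty r^ke^{\alpha r-r^2/2}dr$. Then
$I_k'=I_{k+1}$, and integration by parts gives $I_{k+1}=\alpha I_k+kI_{k-1}$ for
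$k\ge1$. By the Cauchy--Schwarz inequality, $I_{k-1}I_{k+1}>I_k^2$, so each ratio
$I_k/I_{k-1}$ has a positive derivative.

We have $M'=I_n>0$, $L=I_{n+1}>0$ and $\rho=I_n/I_{n+1}$. Also
$\alpha+N\rho=I_{n+2}/I_{n+1}$. It follows that
\begin{equation}\label{eq:ricG}
  \rho'=1-\alpha\rho-N\rho^2<0,\qquad \alpha+N\rho>0,\qquad 1+N\rho'>0 .
\end{equation}
Differentiating the first identity twice gives
\[
  \rho'''=-(\alpha+2N\rho)\rho''-2\rho'(1+N\rho').
\]
So $\rho'''>0$ wherever $\rho''\le0$. If $\rho''(\alpha_0)\le0$, then $\rho''$ is
negative and increasing on $(-\infty,\alpha_0)$. This forces $\rho'\to+\infty$ as
$\alpha\to-\infty$, contrary to \eqref{eq:ricG}. Hence $\rho''>0$ everywhere.

Next, $\alpha/\rho=I_{n+2}/I_n-N$ has a positive derivative, and this derivative equals
$a/\rho^2$. Thus $a>0$, and so $a+(m^2-\alpha^2)\rho''>0$ for $|\alpha|\le m$.

For $\alpha\le0$, we have $b\ge\rho>0$ because $\rho'\le0$. For $\alpha>0$, write
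$\alpha\rho=\eta/(n+\eta)$ with $\eta=\alpha M'/M$. The function $M$ is log-convex, being
an integral of log-convex functions, so $\eta'>0$. Hence $b=(\alpha\rho)'>0$. This
proves the lemma.

Finally, for $R=1/\rho$,
\[
  R(R-\alpha)=\frac{n\,I_{n-1}I_{n+1}}{I_n^2}=n+1+\frac{\rho'}{\rho^2}.
\]
This lies strictly between $n$ and $n+1$, as used in Corollary~\ref{cor:A}.

\section{Proof of Lemma~\ref{lem:rho} for Student inputs with $\nu\ge1$}\label{app:student}

\subsection{A differential equation for $\rho$}

Let $N=n+1$, $\delta=N-\nu$, $k=(n+\nu)/2$ and $Q=1-2\alpha r+r^2$. Define
$J_i=\int_0^\infty r^iQ^{-k-1}dr$ for $0\le i<n+\nu+1$. These functions and $M$ are
analytic for $\alpha<1$, including at $\alpha=-1$. Differentiation and integration by
parts give
\[
  M'=2kJ_n>0,\qquad L=2kJ_{n+1}>0,\qquad \rho=J_n/J_{n+1}.
\]

The function $F=Q^{-k}$ is the generating function of the Gegenbauer polynomials.
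Direct differentiation verifies the classical identity
\[
  (1-\alpha^2)F_{\alpha\alpha}-(2k+1)\alpha F_\alpha+r^2F_{rr}+(2k+1)rF_r=0 .
\]
Integrating against $r^{n-1}$ yields $(1-\alpha^2)M''=N\alpha M'+\nu L$. Since
$L'=NM'+\alpha M''$, we also get $(1-\alpha^2)L'=NM'+\nu\alpha L$. Therefore
\begin{equation}\label{eq:ricT}
  (1-\alpha^2)\rho'=\nu+\delta\alpha\rho-N\rho^2 .
\end{equation}
Setting $\alpha=-1$ shows that $\rho(-1)=\nu/N$.

The assumption $\nu\ge1$ enters through the positivity of
\[
  Z=N\rho-(\delta+1)\alpha .
\]
To see this, integrate
\[
  \partial_r\left(r^NQ^{-k}\right)
  =r^nQ^{-k-1}\left(N-(\delta+1)\alpha r-(\nu-1)r^2\right)
\]
over $r>0$. The result is $J_{n+1}Z=(\nu-1)J_{n+2}$ if $\nu>1$, and $J_{n+1}Z=1$ if
$\nu=1$. In both cases $Z>0$.

\subsection{Signs of the derivatives}

Put $V=(\delta+2)\alpha-2N\rho$, so that $V(-1)=-(N+\nu+2)<0$. Differentiating
Equation~\eqref{eq:ricT} and rearranging gives
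\begin{align}
  (1-\alpha^2)\rho''&=V\rho'+\delta\rho,\label{eq:d1}\\
  (1-\alpha^2)Z''&=VZ'-(\delta+2)Z,\label{eq:d2}\\
  (1-\alpha^2)\rho'''&=(V+2\alpha)\rho''-2\rho'Z'.\label{eq:d3}
\end{align}
Each equation has the form $(1-\alpha^2)\chi'=W_1\chi+W_0$ with $W_1(-1)<0$. If $W_0$
has a constant nonzero sign on $[-1,1)$, then $\chi$ has the same sign. Indeed, this
holds at $\alpha=-1$. At a first zero of $\chi$, the derivative $\chi'$ would have the
sign of $W_0$, which is impossible.

Applying this to Equations~\eqref{eq:d1}--\eqref{eq:d3} in turn, we obtain on $[-1,1)$
\[
  \operatorname{sign}\rho'=\operatorname{sign}\delta,\quad
  \operatorname{sign}Z'=-\operatorname{sign}(\delta+2),\quad
  \operatorname{sign}\rho''=\operatorname{sign}\left(\delta(\delta+2)\right).
\]
The cases in which a right-hand side is zero follow by continuity in $\nu$.

\subsection{The inequalities}

By Equation~\eqref{eq:d1}, the function $C=a+(1-\alpha^2)\rho''$ satisfies
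\begin{equation}\label{eq:C}
  C=(\delta+1)b-2N\rho\rho' .
\end{equation}
We show that $a$, $C$ and $b$ are positive on $(-1,1)$. This suffices, because
$a+(m^2-\alpha^2)\rho''$ lies between $a$ and $C$ when $|\alpha|\le m<1$.

Suppose first that $\delta\ge0$ or $\delta\le-2$. Then $\rho'Z'\le0$, so at each point
$\alpha\rho'\le0$ or $\alpha Z'\le0$. Since
\[
  a=\rho-\alpha\rho'=(Z-\alpha Z')/N,
\]
we get $a>0$. Also $\rho''\ge0$, so $C\ge a>0$.

Suppose next that $-2<\delta<0$, so that $\nu>N$, $\rho'<0$ and $\rho''<0$. We have
$\rho(-1)>1$. At a point with $\rho=1$, Equation~\eqref{eq:ricT} would give
$(1-\alpha^2)\rho'=-\delta(1-\alpha)>0$. Hence $\rho>1$ throughout. Concavity and
Equation~\eqref{eq:d1} at $\alpha=-1$ give
\[
  |\rho'|\ge|\rho'(-1)|=\frac{|\delta|\,\nu}{N(N+\nu+2)}\ge\frac{|\delta|}{2N+2}.
\]
Since $|(\delta+1)\alpha|\le1<\rho$, Equation~\eqref{eq:C} now implies
\[
  C\ge\rho\left(1-|\delta|+(2N-1)|\rho'|\right)\ge\rho\left(1-|\delta|/2\right)>0 .
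\]
For $\alpha\ge0$ we have $a\ge\rho>0$. For $\alpha<0$, the function
$a\sqrt{1-\alpha^2}$ vanishes at $-1$ and has derivative
$-\alpha C/\sqrt{1-\alpha^2}>0$, so again $a>0$.

It remains to consider $b$. If $\delta>0$, then $\rho'>0$ and Equation~\eqref{eq:C}
gives $b>0$. If $\delta\le0$, then $\rho'\le0$. The argument for $b$ in
Appendix~\ref{app:gauss} then applies, because $Q^{-k}$ is log-convex in $\alpha$.

\section{Three modes for Student inputs with $\nu<1$}\label{app:three}

Let $0<\nu<1$, $k=(n+\nu)/2$ and $\epsilon=\sqrt{1-\alpha^2}$. The substitution
$r=\alpha+\epsilon t$ gives
\[
  M=\epsilon^{1-2k}\int_{\mathbb{R}}\frac{(\alpha+\epsilon t)_+^{n-1}}{(1+t^2)^{k}}\,dt,
  \qquad
  M'=2k\,\epsilon^{-1-2k}\int_{\mathbb{R}}\frac{(\alpha+\epsilon t)_+^{n}}{(1+t^2)^{k+1}}\,dt .
\]
By dominated convergence, the ratio of the second integral to the first tends to
$(2k-1)/(2k)$ as $\alpha\uparrow1$. Thus $(1-\alpha^2)M'/M\to n+\nu-1$. The function
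$\psi(\alpha)=\alpha^2+n\alpha M/M'$ therefore satisfies
\[
  \lim_{\alpha\uparrow1}\frac{\psi(\alpha)-1}{1-\alpha^2}=\frac{1-\nu}{n+\nu-1}>0 .
\]
So $\psi$ tends to one from above. We can choose $0<\alpha_1<m<1$ and $U$ with
$\psi(m)<U<\psi(\alpha_1)$. Note that $U>\psi(m)>m^2$. Take
\[
  \Sigmab=\operatorname{diag}\left(\frac{U}{U-m^2},1,\dots,1\right),\qquad
  \mub=m\sqrt{\frac{\nu}{1-m^2}}\;\e_2 ,
\]
so that $\h=m\e_2$.

Parameterize directions by the unit vector $\z=\Pb^{1/2}\x/\sqrt v$. Then
$\alpha=mz_2$, and up to a constant Equation~\eqref{eq:ell} becomes
\[
  \ell=\frac n2\log\Big(U-\alpha^2-m^2\sum_{i\ge3}z_i^2\Big)+\log M(\alpha).
\]
For fixed $\alpha$, this is strictly decreasing in $\sum_{i\ge3}z_i^2$. So the modes lie
on the circle $z_3=\dots=z_n=0$, and they correspond to the local maxima on $[-m,m]$ of
$H(\alpha)=\frac n2\log(U-\alpha^2)+\log M(\alpha)$. We have
\[
  H'(\alpha)=\frac{M'}{M}\cdot\frac{U-\psi(\alpha)}{U-\alpha^2},
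\]
which is positive at $0$, negative at $\alpha_1$ and positive at $m$. The analytic
function $H$ thus has an isolated local maximum at some $\alpha_0\in(0,\alpha_1)$, and
another at the endpoint $m$. These give the three isolated modes
\[
  \z=\e_2,\qquad \z=\pm\sqrt{1-\alpha_0^2/m^2}\;\e_1+(\alpha_0/m)\,\e_2 .
\]

\end{document}
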